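# When Do Group-and-Shuffle Orthogonal Matrices Form a Manifold? A Classification for Any Number of Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-and-Shuffle ($\mathcal{GS}$) orthogonal matrices are products of block-diagonal orthogonal factors and fixed permutations. With two factors they are known to form a smooth manifold. What happens with more? We classify the manifolds that arise for any number of factors, any block sizes and any permutations. A $\mathcal{GS}$ class is a topological manifold if and only if it coincides with a class whose blocks are connected by unique paths. It is then real-analytic, and its dimension is given by a combinatorial formula. A polynomial-time algorithm either certifies that a class is not a manifold or constructs the only manifold it can be. We obtain an explicit criterion for three factors with equal blocks. We also show that $m$ factors of order $N$ with $b\times b$ blocks and perfect shuffles give a manifold exactly when $m\le2$, or $b^m\le N$, or the class is all of $\mathrm O(N)$.

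## 1. Introduction

Orthogonal fine-tuning needs families of orthogonal matrices that are dense but have few parameters. The $\mathcal{GS}$ parametrization [9] provides them by alternating $m$ block-diagonal factors with permutations. To interpolate between such matrices, or to optimize over them by Riemannian methods, one needs the family to be a manifold.

The key theorem of OrthoFuse [1, Theorem 2] establishes this for $m=2$, where the family is an orbit of a compact group. That paper also defines the family for every $m$, but the orbit argument does not extend. Larger $m$ is needed in practice: with blocks of size $b$, a dense matrix of order $N$ requires $\lceil\log_bN\rceil$ factors [9].

We treat all $m$ at once by viewing the blocks as gates of an acyclic network. The difficulty is that singularities can disappear as factors are added, so one cannot argue by induction on $m$. We instead assume that the whole family is a manifold, study the circles it contains, and use them to enlarge the gates without changing the family.

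Our contributions are the following:

- We classify the $\mathcal{GS}$-orthogonal classes that are manifolds and compute their dimension (Theorem 2). The theorem of [1] is the case $m=2$.
- We give a polynomial-time algorithm that rejects a class or finds its only possible smooth form (Theorem 3).
- We derive explicit criteria for three factors with arbitrary permutations (Corollary 2) and for perfect shuffles at every depth (Corollary 3).

## 2. Related Work

**Structured orthogonal matrices.** The $\mathcal{GS}$ family [9] generalizes Monarch matrices [5] and butterfly products. The closest work after [1] is by Aliev and Rakhuba [2]. They develop Riemannian optimization for $m=2$, relate three factors with perfect shuffles to the cosine-sine (CS) decomposition, and discuss higher-order factorizations. They note that topological questions become cumbersome for general $m$, permutations and block sizes. We claim no novelty for individual low-order examples. The new part is the necessary and sufficient condition for all architectures. Our proof of sufficiency peels off one gate at a time, as in the identification of butterfly factors [14].

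**Schubert varieties.** If there are no permutations between the factors, a $\mathcal{GS}$ class is the preimage in $\mathrm O(N)$ of a real Schubert variety. Smooth complex Schubert varieties of type A are iterated Grassmannian bundles [11, 13]. They are encoded by zig-zag networks [12] and staircase diagrams [10], and rational smoothness implies smoothness for them [6]. Theorem 2 is an analogue for non-planar networks, where the Bruhat order is not available.

**Invariant curves.** We borrow from Carrell and Peterson [4] the idea of testing smoothness by counting invariant curves at fixed points. The matrix argument in Lemma 2 is an elementary case of the description of degree-one Boolean functions on the symmetric group [7].

## 3. Preliminaries

### 3.1. $\mathcal{GS}$-orthogonal matrices as networks

Fix permutation matrices $P_1,\dots,P_{m-1}$ of order $N$ and a block structure for each of $m$ factors. Block sizes may vary, even within one factor. Put
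$$
\mathcal A_m=\{B_mP_{m-1}\cdots P_1B_1:\ B_\ell\text{ is block-diagonal with orthogonal blocks}\}.
$$
Outer permutations do not affect the geometry, so we omit them.

**Definition 3.1.** A *network* $\mathcal N$ is a finite acyclic directed multigraph whose edges are called *wires*. Its vertices are $N$ *inputs*, $N$ *outputs* and some *gates*. An input has a single, outgoing wire. An output has a single, incoming wire. A gate $g$ has $b_g\ge2$ incoming and $b_g$ outgoing wires.

Placing a matrix from $\mathrm O(b_g)$ on each gate and a sign on each wire defines an orthogonal map from inputs to outputs. Let $X(\mathcal N)\subset\mathrm O(N)$ be the set of all such maps. Taking the blocks of size at least two as gates gives $\mathcal A_m=X(\mathcal N)$. Conversely, every $X(\mathcal N)$ is such a class up to outer permutations.

We write $x\le y$, and call $x$ an *ancestor* of $y$ and $y$ a *descendant* of $x$, if there is a directed path from $x$ to $y$. This includes $x=y$. A wire $e$ runs from $e^-$ to $e^+$. The number of wires from a gate $g$ to a gate $h$ is $c_{gh}$.

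### 3.2. Tracks and routings

A *track* is a path from an input to an output. A track through a gate $g$ is a concatenation $\alpha\omega$ of an *in-path* $\alpha$, which ends at $g$, and an *out-path* $\omega$, which starts there.

A *routing* $\rho$ is a partition of the wires into tracks. Equivalently, it is a choice at each gate of a bijection from incoming to outgoing wires. It defines a permutation $w_\rho$ from inputs to outputs, which we identify with its matrix. A *switch* exchanges the continuations of two tracks at a common gate. If their inputs are $i$ and $j$, it replaces $w_\rho$ by $w_\rho(ij)$.

The description by bijections gives two facts that we use throughout. Any family of wire-disjoint paths is contained in a routing. Two routings that contain some given tracks are connected by switches of the other tracks.

Let $D$ be the group of diagonal sign matrices. For $K\subset\{1,\dots,N\}$, let $\mathrm O(K)$ and $\mathrm{SO}(K)$ act on the coordinates in $K$. List the $s$ gates in an order compatible with $\le$, and let $K_t$ be the set of inputs whose tracks in $\rho$ pass through the $t$-th gate. Since $D$ normalizes each $\mathrm{SO}(K_t)$,
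$$
X(\mathcal N)=w_\rho\,\mathrm{SO}(K_s)\cdots\mathrm{SO}(K_1)\,D. \tag{1}
$$
Thus $X(\mathcal N)$ is compact and invariant under $D$ on both sides. Each of its components meets $w_\rho D$.

### 3.3. Fixed points of 2-groups

Manifolds have no boundary. Every topological manifold is a cohomology manifold over $\mathbb F_2$, and we need the following classical result about those.

**Theorem 1** (Smith, Borel [3, V.2.2 and XIII.4.3]). *Let $G\cong(\mathbb Z/2)^r$ act on a first countable cohomology $n$-manifold $Y$ over $\mathbb F_2$. For each subgroup $H$, the components of the fixed set $Y^H$ are cohomology manifolds over $\mathbb F_2$. If $y\in Y^G$ and $n(H)$ is the dimension of $Y^H$ at $y$, then*
$$
n-n(G)=\sum_{[G:H]=2}\bigl(n(H)-n(G)\bigr).
$$

For smooth actions, this formula is the splitting of the tangent space into characters.

## 4. Method

We start with the networks that always give manifolds.

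**Definition 4.1.** A network is a *unique-path network* if any two paths with the same endpoints visit the same vertices. Parallel wires are allowed.

For any network, put
$$
\delta(\mathcal N)=\sum_g\binom{b_g}2-\sum_{(g,h)}\binom{c_{gh}}2 .
$$

**Proposition 1.** *If $\mathcal T$ is a unique-path network, then $X(\mathcal T)$ is a compact embedded real-analytic submanifold of $\mathrm O(N)$ of dimension $\delta(\mathcal T)$. It is an iterated fibre bundle whose bases are real flag manifolds and whose last fibre is finite.*

*Proof.* See Appendix A.

Every two-factor network has unique paths, so this already contains the theorem of [1]. The unique-path condition on the given network is not necessary. For example, $\mathrm O(\{1,2\})\mathrm O(\{2,3\})\mathrm O(\{1,2\})=\mathrm O(3)$ by Euler angles. Our main result says that every exception is of this kind: the same set has another network, with unique paths.

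**Definition 4.2.** Wires $e,e'$ are *independent* if $e^-,e'^-$ have no common ancestor and $e^+,e'^+$ have no common descendant. Two tracks are *separated* if some wire of one is independent of some wire of the other.

**Theorem 2.** *Let $X=X(\mathcal N)$; for instance, let $X=\mathcal A_m$ with arbitrary $m$, block sizes and permutations. The following are equivalent:*

1. *$X$ is a topological manifold;*
2. *$X$ is an embedded real-analytic submanifold of $\mathrm O(N)$;*
3. *$X=X(\mathcal T)$ for a unique-path network $\mathcal T$.*

*In this case $\dim X$ equals the number of unordered pairs of distinct, non-separated tracks in any routing of $\mathcal N$.*

*Proof.* See Appendix D.

**Corollary 1.** *If $\mathcal N$ has no independent wires, then $X(\mathcal N)$ is a manifold if and only if it equals $\mathrm O(N)$.*

*Proof.* If it is a manifold, its dimension is $\binom N2$, so it is open and closed in $\mathrm O(N)$. It meets both components because it is $D$-invariant. ∎

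### 4.1. Practical Implementation

**Goal.** Given $\mathcal N$, we want to find the network $\mathcal T$ of Theorem 2 using only reachability in graphs.

**Forks.** A *fork* $(u;g,h)$ consists of a gate $u$ with wires to two distinct gates $g,h$ that have a common descendant. A network has unique paths exactly when it has no fork.

In a fork, we say that $g$ *may precede* $h$ if $h\not\le g$ and there are no independent wires $e,e'$ with $e^+\le g$ and $h\le e'^-$.

**Algorithm 1.** While the network has a fork $(u;g,h)$, do the following.

1. If neither of $g,h$ may precede the other, **reject**.
2. Otherwise, name them so that $g$ may precede $h$. Replace one wire $u\to h$ by two wires $u\to g$ and $g\to h$. We call this a *move*; it increases $b_g$ by one.

When no fork remains, **return** the current network.

**Theorem 3.** *For any choices made in it, Algorithm 1 stops after at most $sN$ moves, where $s$ is the number of gates. If it rejects, $X(\mathcal N)$ is not a manifold. If it returns $\mathcal T$, then $X(\mathcal N)\subset X(\mathcal T)$, and $X(\mathcal N)$ is a manifold if and only if equality holds.*

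*Proof.* See Appendix D.

For example, write $G_{ij}=\mathrm O(\{i,j\})$ and take $N=4$. The algorithm rejects $G_{12}G_{13}G_{24}G_{12}$. For $G_{12}G_{13}G_{14}G_{12}$ it returns a network with $\delta=5$. This product has only four parameters, so it is not a manifold either.

## 5. Standard Architectures

In this section all blocks have the same size $b\ge2$, and $N=kb$.

### 5.1. Three factors

For even $b$, the *CS network* has two gates in each of three layers, with $b/2$ wires between any two gates in consecutive layers.

**Corollary 2.** *For arbitrary $P_1,P_2$, the set $\mathcal A_3$ is a manifold if and only if every connected component of its network is a unique-path network or the CS network.*

*Proof.* See Appendix E.

### 5.2. Perfect shuffles

The perfect shuffle sends position $rk+x$ to position $xb+r$, for $0\le r<b$ and $0\le x<k$.

**Corollary 3.** *Let all $P_\ell$ be the perfect shuffle, or let all be its inverse. Then $\mathcal A_m$ is a manifold if and only if $m\le2$, or $b^m\le N$, or $\mathcal A_m=\mathrm O(N)$.*

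*Proof.* See Appendix F.

The last alternative requires $m(b-1)\ge N-1$, by counting parameters. So for $m\ge3$ the class is never a manifold in the range
$$
\log_bN<m<\frac{N-1}{b-1}.
$$
For instance, $N=4096$ and $b=32$ give no manifold for $3\le m\le132$. Likewise, if the least dense depth $m=\lceil\log_bN\rceil$ is at least three, it gives a manifold exactly when $N=b^m$.

## 6. Conclusion

We have determined which manifolds occur as $\mathcal{GS}$-orthogonal classes: they are exactly the sets of unique-path networks. The result holds for every depth and needs no differentiability assumption. It shows which deeper adapters can be handled by methods that require a manifold, and it rules out a wide range of perfect-shuffle architectures.

# Supplementary Material

## A. Smoothness

We prove Proposition 1 by induction on the number of gates. With no gates the set is finite.

Let $g$ be a maximal gate and $K$ the set of outputs it feeds. Delete $g$ and attach its incoming wires to these outputs. This gives a unique-path network whose set $X'$ satisfies $X(\mathcal T)=\mathrm O(K)X'$.

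Split $K=C_1\sqcup\dots\sqcup C_p$ according to the vertex from which the wire comes. Then $X'$ is left-invariant under $L=\prod_a\mathrm O(C_a)$. Let $J_a$ be the set of inputs that are ancestors of the $a$-th of these vertices. The sets $J_a$ are disjoint, since paths to $g$ are unique. In any $Q'\in X'$, the rows in $C_a$ are supported in $J_a$.

Write $\Pi$ for coordinate projections and $Q_K$ for the rows of $Q$ in $K$. For $Q=OQ'$ with $O\in\mathrm O(K)$ we obtain
$$
Q_K\Pi_{J_a}Q_K^\top=O\,\Pi_{C_a}O^\top .
$$
Hence the polynomial map $\pi(Q)=(Q_K\Pi_{J_a}Q_K^\top)_a$ sends $X(\mathcal T)$ onto the flag manifold $F\cong\mathrm O(K)/L$.

Let $\sigma:U\to\mathrm O(K)$ be an analytic local section over an open set $U\subset F$. Then $(y,Q')\mapsto\sigma(y)Q'$ is a bijection from $U\times X'$ onto $X(\mathcal T)\cap\pi^{-1}(U)$. Its inverse is
$$
Q\mapsto\bigl(\pi(Q),\ \sigma(\pi(Q))^\top Q\bigr).
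$$
This inverse extends analytically to an ambient neighbourhood, by composing $\pi$ with the nearest-point projection onto $F$. The bijection is therefore an analytic embedding and a local trivialization.

Finally, $\dim F=\binom{b_g}2-\sum_a\binom{|C_a|}2$ is exactly the contribution of $g$ to $\delta(\mathcal T)$. ∎

**Remark 1.** In a unique-path network, the common gates of two tracks are consecutive on both. For two tracks of a routing that share a gate, the number of common gates therefore exceeds the number of common gate-to-gate steps by one. Summing over pairs shows that $\delta(\mathcal T)$ is the number of pairs of tracks that share a gate, in any routing.

**Remark 2.** Theorems 2 and 3 also decide whether the class with blocks in $\mathrm{SO}$ is a manifold. That class is $X_0=w_\rho\mathrm{SO}(K_s)\cdots\mathrm{SO}(K_1)$ for the routing given by identity blocks. It is invariant under changing two signs within one $K_t$. So the translate $X_0\varepsilon$, for $\varepsilon\in D$, depends only on the determinants of $\varepsilon$ on the connected components of the network. Different determinants give disjoint translates. Thus $X(\mathcal N)$ is a finite disjoint union of copies of $X_0$.

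## B. Invariant Circles

In Appendices B and C, $X$ is a fixed set of the form (1) that is a topological manifold. By (1), its dimension is the same at all points.

For a permutation matrix $w\in X$, define a graph $\Gamma_w$ on $\{1,\dots,N\}$ by
$$
ij\in\Gamma_w\iff w\,\mathrm{SO}(\{i,j\})\subset X .
$$

**Lemma 1.** *The graph $\Gamma_w$ has $\dim X$ edges. If $ij\in\Gamma_w$, then $w'=w(ij)$ lies in $X$, and:*

1. *$ij\in\Gamma_{w'}$;*
2. *$\Gamma_w$ and $\Gamma_{w'}$ have the same edges among vertices other than $i,j$;*
3. *every other vertex has the same number of neighbours in $\{i,j\}$ in both graphs.*

*Proof.* Let $\varepsilon\in D$ act on $X$ by $Q\mapsto(w\varepsilon w^{-1})Q\varepsilon$. This conjugates $w^{-1}Q$ by $\varepsilon$.

For a partition $\lambda$ of $\{1,\dots,N\}$, let $\mathrm O(\lambda)$ be the corresponding block-diagonal group. The set $Y_\lambda=X\cap w\mathrm O(\lambda)$ is the fixed set of the subgroup of signs that are constant on each part. By Theorem 1, its component through $w$ is a cohomology manifold. The group $D$ acts on this component with finitely many fixed points.

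An index-two subgroup of $D$ is the kernel of $\varepsilon\mapsto\prod_{i\in E}\varepsilon_i$ for a nonempty set $E$. Its fixed set in $Y_\lambda$ is finite unless $E=\{i,j\}$ lies in one part of $\lambda$. In that case, the fixed component through $w$ is a closed connected subset of the circle $w\mathrm{SO}(\{i,j\})$. It is a cohomology manifold, so it is a point or the whole circle. Theorem 1 now gives
$$
\dim_wY_\lambda=\#\{\text{edges of }\Gamma_w\text{ that lie within a part of }\lambda\}. \tag{2}
$$
Taking a single part proves the first claim.

Let $ij\in\Gamma_w$. Then $w\mathrm O(\{i,j\})\subset X$ by $D$-invariance, which gives $w'\in X$ and item 1.

If $i,j$ lie in one part of $\lambda$, then $w$ and $w'$ define the same set $Y_\lambda$. The circle joins $w$ to $w'\varepsilon$ inside $Y_\lambda$, for some $\varepsilon\in D$. Right multiplication by $\varepsilon$ is a homeomorphism of $Y_\lambda$. Hence (2) has the same value at $w$ and $w'$. The partition with non-singleton parts $\{i,j\},\{l,l'\}$ gives item 2. The one with non-singleton part $\{i,j,l\}$ gives item 3. ∎

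We will use the following observation twice. If a $\{0,1\}$-valued function has the form $r(x)+c(y)$, then it depends only on $x$ or only on $y$. Otherwise it would take at least three values.

**Lemma 2.** *Let $K$ be a clique of $\Gamma_w$. For every permutation $\sigma$ of $K$, we have $w\sigma\in X$, the set $K$ is a clique of $\Gamma_{w\sigma}$, and the edges outside $K$ are those of $\Gamma_w$.*

*For each $q\notin K$ there is a $\{0,1\}$-matrix $M$ on $K\times w(K)$ such that*
$$
ql\in\Gamma_{w\sigma}\iff M(l,w\sigma(l))=1\qquad(l\in K).
$$
*The entries of $M$ depend only on the row or only on the column.*

*Proof.* The first statement follows by applying Lemma 1 to successive transpositions in $K$.

Transpositions of $K\setminus\{l\}$ do not affect the edge $ql$, so $M$ is well defined. Item 3 of Lemma 1 gives
$$
M(l,a)+M(l',a')=M(l,a')+M(l',a).
$$
Thus $M$ has the form $r(l)+c(a)$. ∎

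## C. Adjacency of Tracks

Call a network $\mathcal N$ *adapted* to $X$ if $X\subset X(\mathcal N)$ and, for every routing $\rho$:

- $w_\rho\in X$;
- any two tracks of $\rho$ that share a gate have inputs adjacent in $\Gamma_{w_\rho}$.

By (1), any network defining $X$ is adapted. In this appendix $\mathcal N$ is an arbitrary adapted network.

We define a symmetric function $f$ on pairs of tracks. If $R,S$ share a vertex, put $f(R,S)=1$. Otherwise choose a routing $\rho$ containing both. Put $f(R,S)=1$ if their inputs are adjacent in $\Gamma_{w_\rho}$, and $f(R,S)=0$ if not.

The choice of $\rho$ does not matter, by item 2 of Lemma 1 applied to switches of other tracks. For any two distinct tracks of a routing, $f$ thus records whether their inputs are adjacent.

**Lemma 3.** *Fix a track $R$ and a gate $g$. As $\alpha$ and $\omega$ range over all in-paths and out-paths of $g$, the value $f(R,\alpha\omega)$ depends only on $\alpha$ or only on $\omega$.*

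*Proof.* This is clear if $g$ lies on $R$, so assume it does not. Write $\phi=f(R,\cdot)$. Call a path *clean* if it has no wire of $R$.

*Step 1.* Let $\alpha\mu_1\eta$ and $\alpha\mu_2\eta$ be clean tracks, with $\mu_1,\mu_2$ wire-disjoint. Then $\phi$ agrees on them. Indeed, take a routing containing $R$, the first track and $\mu_2$, and switch at both ends of $\mu_2$. The first track becomes the second, while the permutation is unchanged.

*Step 2.* Let $\psi$ be a function on the clean out-paths of $g$. Suppose that it agrees on any two wire-disjoint out-paths, and on any two of the form $\mu_1\eta,\mu_2\eta$ with $\mu_1,\mu_2$ wire-disjoint. We claim that $\psi$ is constant.

In a routing containing $R$, the out-paths of $g$ share one value of $\psi$. A switch not involving $R$ either keeps one of these paths, or turns $\mu_1\eta_1,\mu_2\eta_2$ into $\mu_1\eta_2,\mu_2\eta_1$. In both cases the value is preserved. All such routings are connected by switches, and every clean out-path occurs in one. This proves the claim. The same holds for in-paths.

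*Step 3.* Let $\alpha,\alpha'$ be wire-disjoint clean in-paths. The function $\omega\mapsto\phi(\alpha\omega)-\phi(\alpha'\omega)$ satisfies the hypotheses of Step 2, by item 3 of Lemma 1 and Step 1. So it is constant.

Consequently, for arbitrary clean $\omega,\omega'$, the function $\alpha\mapsto\phi(\alpha\omega)-\phi(\alpha\omega')$ satisfies the hypotheses for in-paths. So it is constant too. On clean paths, therefore, $\phi(\alpha\omega)=r(\alpha)+c(\omega)$, and the lemma holds there.

*Step 4.* If $\alpha$ or $\omega$ is not clean, then $\phi(\alpha\omega)=1$.

Suppose some in-path is not clean. Its last vertex on $R$ is a gate $t$, and its part after $t$ is clean. Extending this part within a routing that contains $R$ gives a clean in-path through $t$. For this in-path, $\phi=1$ for every $\omega$. By Step 3, on clean paths $\phi$ then depends only on $\alpha$. If all out-paths are clean, the lemma follows.

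The case of clean in-paths and a non-clean out-path is symmetric. If there are non-clean paths of both kinds, the two conclusions together give $\phi\equiv1$. ∎

**Lemma 4.**

1. *If $R$ contains an ancestor and a descendant of a gate $g$, then $f(R,S)=1$ for every track $S$ through $g$.*
2. *If $S,S'$ have the same input and the same output, then $f(R,S)=f(R,S')$ for every $R$.*

*Proof.* In item 1, the matrix $f(R,\alpha\omega)$ has a row of ones and a column of ones. Lemma 3 makes it constant.

For item 2, suppose first that $R$ meets $S$ at a gate. The track $S'$ contains an ancestor and a descendant of that gate, so both values are $1$. The same holds with $S,S'$ exchanged, or if $R$ shares their input or output.

Otherwise both tracks are clean. Pass from $S$ to $S'$ by replacing the segments between consecutive common vertices one at a time, and apply Step 1 above. ∎

The next lemma expresses $f$ in terms of the network alone.

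**Lemma 5.** *We have $f(R,S)=0$ if and only if $R$ and $S$ are separated.*

*Proof.* **Separated tracks have $f=0$.** Let $e\in R$ and $e'\in S$ be independent. Then $R$ and $S$ share no vertex, since a shared vertex would produce a common ancestor of $e^-,e'^-$ or a common descendant of $e^+,e'^+$.

Let $U$ be the set of ancestors of $e^-$, and $V$ the set of descendants of $e'^+$. These sets are disjoint. Let $J$ be the set of inputs in $U$, and $I$ the set of outputs in $V$.

Take a largest family of wire-disjoint paths from $U$ to $V$, each meeting $U\cup V$ only at its ends. Let $r$ be its size. By Menger's theorem, some set of $r$ wires meets every track from $J$ to $I$. For $Q\in X(\mathcal N)$, group these tracks by the first wire of that set which they use. This writes the submatrix $Q_{I,J}$ as a sum of $r$ matrices of rank at most one. Hence
$$
\operatorname{rank}Q_{I,J}\le r\qquad\text{for all }Q\in X. \tag{3}
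$$

None of the $r$ paths uses a wire of $R$. Wires before $e$ end in $U$, and using $e$ or a later wire would give $e^+$ a descendant in $V$. Symmetrically, none uses a wire of $S$.

Choose a routing $\rho$ containing $R$, $S$ and the $r$ paths. The paths lie on $r$ distinct tracks from $J$ to $I$, because a track leaves $U$ only once. Let $i,j$ be the inputs of $R,S$. The permutation $w_\rho(ij)$ also sends $i\in J$ to the output of $S$, which is in $I$. It therefore violates (3). By Lemma 1, $ij\notin\Gamma_{w_\rho}$, so $f(R,S)=0$.

**Tracks with $f=0$ are separated.** Call a pair of wires $(e,e')\in R\times S$ *stable* if $f$ remains $0$ when the parts of $R,S$ before $e,e'$ are replaced by arbitrary paths from inputs. The pair of first wires is stable. Choose a stable pair in which neither wire can be advanced by one step without losing stability.

The vertices $e^-,e'^-$ have no common ancestor, since otherwise the replacements could be made to meet. Put $g=e^+$ and $h=e'^+$, and let $\omega,\omega'$ be the remaining parts of $R,S$. Suppose that $g,h$ have a common descendant. Choose paths $\bar\omega,\bar\omega'$ from $g,h$ to one output. Any two tracks ending in $\bar\omega$ and $\bar\omega'$ have $f=1$.

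The vertices $g,h$ cannot both be outputs, so by symmetry assume that $g$ is a gate. Maximality gives an in-path $x$ of $g$ and a path $\alpha'$ from an input, ending with $e'$, such that
$$
f(x\omega,\alpha'\omega')=1 .
$$
For every in-path $\alpha$ ending with $e$, stability gives $f(\alpha\omega,\alpha'\omega')=0$. By Lemma 3 at $g$,
$$
f(\alpha\bar\omega,\alpha'\omega')=0,\qquad f(x\bar\omega,\alpha'\omega')=1. \tag{4}
$$
The first equality shows that $h$ is not an output. So maximality also gives such an $\alpha$ and an in-path $y$ of $h$ with $f(\alpha\omega,y\omega')=1$.

We apply Lemma 3 three more times.

- For the track $\alpha\bar\omega$ at $h$, the values on $\alpha'\omega'$ and $\alpha'\bar\omega'$ are $0$ and $1$. Only the out-path matters, so $f(\alpha\bar\omega,y\omega')=0$.
- For the track $y\omega'$ at $g$, the values on $\alpha\omega$ and $\alpha\bar\omega$ are $1$ and $0$. Only the out-path matters, so $f(x\bar\omega,y\omega')=0$.
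- For the track $x\bar\omega$ at $h$, the value is $0$ on $y\omega'$. It is $1$ on $\alpha'\omega'$ by (4), and $1$ on $y\bar\omega'$. So both paths matter, which is a contradiction.

Thus $g,h$ have no common descendant, and $e,e'$ are independent. ∎

## D. Proof of Theorems 2 and 3

In the next two lemmas, $X$ is again a manifold of the form (1).

**Lemma 6.** *In any fork $(u;g,h)$ of a network adapted to $X$, one of $g,h$ may precede the other.*

*Proof.* If $g\le h$, then $g$ may precede $h$: whenever $e^+\le g$ and $h\le e'^-$, the vertex $e^-$ is an ancestor of $e'^-$. The case $h\le g$ is symmetric.

Suppose that $g,h$ are incomparable and neither may precede the other. By Lemma 5, the two independent pairs give in-paths $z,z'$ and out-paths $\zeta,\zeta'$ of $g,h$, respectively, such that
$$
f(z\,\cdot\,,\,\cdot\,\zeta')=0,\qquad f(\,\cdot\,\zeta,\,z'\,\cdot\,)=0 .
$$
Here the dots stand for arbitrary completions.

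Let $y$ be an in-path of $h$ through $u$. Let $\eta$ be an out-path of $h$ through a common descendant of $g$ and $h$. By Lemma 4(1), $f(z\zeta,y\eta)=1$. However,
$$
f(z\zeta,y\zeta')=f(z\zeta,z'\eta)=0 .
$$
This contradicts Lemma 3 for the track $z\zeta$ at $h$. ∎

**Lemma 7.** *A move turns a network adapted to $X$ into a network adapted to $X$.*

*Proof.* Let the move replace the wire $e_h:u\to h$ of $\mathcal N$, and call the result $\mathcal N'$. Fix also a wire $e_g:u\to g$ of $\mathcal N$.

Since $h\not\le g$, the graph $\mathcal N'$ is acyclic. Letting $g$ pass the new wire through unchanged shows that $X(\mathcal N)\subset X(\mathcal N')$. Below, $f$, $\le$ and independence always refer to $\mathcal N$.

*Step 1.* We show that
$$
f(R,S)=1\quad\text{whenever }R\text{ passes through }g\text{ and }S\text{ uses }e_h. \tag{5}
$$
Otherwise, Lemma 5 gives independent wires $e\in R$ and $e'\in S$.

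If $e$ comes after $g$, then the earlier of $u$ and $e'^-$ on $S$ is a common ancestor of $e^-$ and $e'^-$. So $e^+\le g$. Since $g,h$ have a common descendant, $e'$ cannot come before $h$. So $h\le e'^-$. This contradicts the assumption that $g$ may precede $h$.

*Step 2.* Let $\rho'$ be a routing of $\mathcal N'$, and let $K$ be the set of inputs of its tracks through $g$. Change the bijection at $g$ so that it connects the two new wires. This gives a routing $\rho$ of $\mathcal N$, and $w_{\rho'}=w_\rho\sigma$ for a permutation $\sigma$ of $K$.

In $\rho$, the set $K$ consists of the inputs of the tracks through $g$ and the input of one more track $Y=y\,e_h\,\eta$. By adaptedness and (5), $K$ is a clique of $\Gamma_{w_\rho}$.

Lemma 2 now gives $w_{\rho'}\in X$. It also gives the required adjacency for two tracks that share a gate when their inputs are both in $K$ or both outside $K$.

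*Step 3.* It remains to consider a track $R$ with input $q\notin K$. It belongs to both $\rho$ and $\rho'$. Let $M$ be the matrix of Lemma 2 for $q$.

Index the rows of $M$ by the in-paths $\alpha$ of $g$ in $\rho$ and by $y$. Index its columns by the out-paths $\omega$ of $g$ in $\rho$ and by $\eta$. Switching at $g$ and $u$ in $\mathcal N$ gives
$$
M(\alpha,\omega)=f(R,\alpha\omega),\qquad M(y,\eta)=f(R,Y),\qquad M(y,\omega)=f(R,y\,e_g\,\omega).
$$
It suffices to prove that a row or column consists of ones whenever $R$ meets the path that indexes it. The formulas show this for the row $y$ and for the columns $\omega$. Two cases remain. Fix an out-path $\omega$ and put $Z=y\,e_g\,\omega$.

*Case 1: $R$ meets $\alpha$.* Suppose that $M(\alpha,\eta)=0$. Since $M(\alpha,\omega)=1$, the matrix depends only on the column. Hence $f(R,Y)=0$ and $f(R,Z)=1$.

Take independent wires $e\in R$ and $e'\in Y$. Since $R,Z$ are not separated, $e'$ is not on $y$, and so $u\le e'^-$. Therefore $e^-$ and $u$ have no common ancestor. But $e$ is not independent of $e_g\in Z$, so $e^+$ and $g$ have a common descendant.

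The input of $R$ is an ancestor of both $e^-$ and $g$. Hence there are a track through $e$ and a track through $g$ with the same endpoints. The function $f(Y,\cdot)$ is $0$ on the first by Lemma 5, and $1$ on the second by (5). This contradicts Lemma 4(2).

*Case 2: $R$ meets $\eta$.* Suppose that $M(\alpha,\eta)=0$ for some $\alpha$. Since $M(y,\eta)=1$, the matrix depends only on the row. Hence $f(R,\alpha\omega)=0$ and $f(R,Z)=1$.

Take independent wires $e\in R$ and $e'\in\alpha\omega$. Since $R,Z$ are not separated, $e'$ is not on $\omega$, and so $e'^+\le g$. Therefore $e^+$ and $g$ have no common descendant. But $e$ is not independent of $e_g$, so $e^-$ and $u$ have a common ancestor.

The output of $R$ is a descendant of both $e^+$ and $h$. Hence there are a track through $e$ and a track through $e_h$ with the same endpoints. The function $f(\alpha\omega,\cdot)$ is $0$ on the first and $1$ on the second. This again contradicts Lemma 4(2). ∎

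**Proof of Theorem 3.** For any network, a move preserves acyclicity and the number of gates, and it can only enlarge the represented set. It increases one $b_g$. We always have $b_g\le N$, because each track of a routing passes through $g$ at most once. So there are at most $sN$ moves.

A returned network $\mathcal T$ has unique paths and satisfies $X(\mathcal N)\subset X(\mathcal T)$. If equality holds, $X(\mathcal N)$ is a manifold by Proposition 1.

Conversely, let $X=X(\mathcal N)$ be a topological manifold. By Lemma 7, every network in the run is adapted to $X$. By Lemma 6, the algorithm does not reject.

Let $\rho$ be a routing of the returned network $\mathcal T$. Proposition 1, Remark 1, adaptedness and Lemma 1 give
$$
\dim X(\mathcal T)=\#\{\text{pairs of tracks of }\rho\text{ sharing a gate}\}\le\#\{\text{edges of }\Gamma_{w_\rho}\}=\dim X .
$$
Since $X\subset X(\mathcal T)$, invariance of domain shows that $X$ is open in $X(\mathcal T)$. It is also closed, being compact. Every component of $X(\mathcal T)$ meets $w_\rho D\subset X$. Hence $X=X(\mathcal T)$. ∎

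**Proof of Theorem 2.** Theorem 3 gives $1\Rightarrow3$, Proposition 1 gives $3\Rightarrow2$, and $2\Rightarrow1$ is immediate. The dimension formula follows from Lemmas 1 and 5 applied to $\mathcal N$. ∎

## E. Proof of Corollary 2

Both remaining corollaries rest on one count. Consider a network in which every track contains a gate. For a track $R$, let $\mathcal I(R)$ be the set of gates that lie between its first and last gates in the order $\le$, including these two. Let $\nu(R)$ be the number of wires entering $\mathcal I(R)$ from outside. Put
$$
\nu_0(R)=\sum_{g\in R}b_g-\sum_{g,h\text{ consecutive on }R}c_{gh}.
$$

**Lemma 8.** *If $X(\mathcal N)$ is a manifold, then every routing $\rho$ satisfies*
$$
\sum_{R\in\rho}\nu(R)\le\sum_{R\in\rho}\nu_0(R).
$$
*If equality holds, then any $R,S\in\rho$ with $f(R,S)=1$ are such that $S$ meets $\mathcal I(R)$.*

*Proof.* The group $\prod\mathrm O(c_{gh})$ acts on $\prod\mathrm O(b_g)$ by changing bases in bundles of parallel wires. This leaves the represented matrix unchanged. The action is free: an element with a fixed point that is trivial on the incoming bundles of a gate is trivial on its outgoing bundles, and we may proceed in the order of the gates. Thus $X(\mathcal N)$ is a smooth image of a compact manifold of dimension $\delta(\mathcal N)$, and $\dim X(\mathcal N)\le\delta(\mathcal N)$.

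A track that leaves $\mathcal I(R)$ never returns to it. So exactly $\nu(R)$ tracks of $\rho$ meet $\mathcal I(R)$, and each has $f(R,\cdot)=1$ by Lemma 4(1). Since $\sum b_g-\sum c_{gh}=N$, we get
$$
\sum_R\nu(R)\le\sum_{R,S\in\rho}f(R,S)=N+2\dim X(\mathcal N)\le\sum_gb_g^2-\sum_{(g,h)}c_{gh}^2=\sum_R\nu_0(R).
$$
The statement about equality follows from the first inequality. ∎

**Sufficiency in Corollary 2.** By the CS decomposition [8], every matrix in $\mathrm O(2b)$ is a product of $b$ disjoint plane rotations, placed between two matrices from $\mathrm O(b)\times\mathrm O(b)$. Each rotation mixes one coordinate from each half. Assigning $b/2$ rotations to each middle gate shows that the CS network represents all of $\mathrm O(2b)$. The set of a network is the product of the sets of its components, so Proposition 1 finishes this direction.

**Necessity.** Suppose that $\mathcal A_3$ is a manifold. For a first-layer gate $u$ and a last-layer gate $v$, let $M_{uv}$ be the set of middle gates joined to both. A track $R$ through $u,g,v$ satisfies
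$$
\nu(R)-\nu_0(R)=\sum_{h\in M_{uv}\setminus\{g\}}(b-c_{uh}-c_{hv}).
$$
In a uniformly random routing, the expected number of tracks through $u,g,v$ is $c_{ug}c_{gv}/b$. Hence the mean of $\sum_R(\nu(R)-\nu_0(R))$ is a sum of terms $T/b$, one for each $u,v$ and each unordered pair of distinct $g,h\in M_{uv}$. Here
$$
T=pq(b-p'-q')+p'q'(b-p-q),\qquad (p,q,p',q')=(c_{ug},c_{gv},c_{uh},c_{hv}).
$$

Put $\pi=p+p'\le b$ and $\kappa=q+q'\le b$. Put also $x=p/\pi$ and $y=q/\kappa$, both in $(0,1)$. Direct expansion gives
$$
\frac{T}{\pi\kappa}=b(x+y-1)^2+(b-\pi)x(1-x)+(b-\kappa)y(1-y)\ge0 .
$$
By Lemma 8, every $T$ vanishes and every routing attains equality. In particular, distinct $g,h\in M_{uv}$ satisfy
$$
c_{ug}+c_{uh}=c_{gv}+c_{hv}=c_{ug}+c_{gv}=b. \tag{6}
$$

A component without unique paths contains such $u,v,g,h$. By (6), $g$ has a predecessor $u'\ne u$ and a successor $v'\ne v$.

Take a track $R$ through $u',g,v'$ and a track $S$ through $u,h,v$. They are disjoint, so they lie in one routing. Lemma 4(1) gives $f(R,S)=1$. By the equality case of Lemma 8, $S$ meets $\mathcal I(R)$, which means that $h\in M_{u'v'}$.

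Thus (6) holds for all four pairs in $\{u,u'\}\times\{v,v'\}$. The gates $u,u'$ supply all wires entering $g,h$, and $v,v'$ receive all wires leaving them. So these six gates form a component. Comparing the four instances of (6) shows that all its multiplicities equal $b/2$. ∎

## F. Proof of Corollary 3

Transposition reduces the inverse shuffle to the shuffle. Number the gates of each layer by $0,\dots,k-1$. Gate $y$ feeds the gates $by+r\bmod k$, for $0\le r<b$.

Paths of length $\ell$ from $y$ therefore correspond to the integers in $[b^\ell y,b^\ell(y+1))$, with the endpoint given by the residue modulo $k$. Two gates $\ell$ layers apart are joined by $\lfloor b^\ell/k\rfloor$ or $\lceil b^\ell/k\rceil$ paths.

If $m\le2$ or $b^{m-1}\le k$, the network has unique paths. This proves sufficiency.

Now let $m\ge3$ and $b^{m-1}>k$, and suppose that $\mathcal A_m$ is a manifold. Put $d=\lceil\log_bk\rceil$. Gates fewer than $d$ layers apart are joined by at most one path. Gates at least $d$ layers apart are joined by at least one.

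**The case $m>2d$.** Every wire either starts in a layer numbered at least $d+1$, or ends in a layer numbered at most $m-d$. In the first case all inputs are its ancestors. In the second, all outputs are its descendants. So there are no independent wires, and Corollary 1 gives $\mathcal A_m=\mathrm O(N)$.

**The case $m\le2d$.** We derive a contradiction. Here $d\ge2$, $k>b$ and $m\ge d+1$. There are no parallel wires, so every track has $\nu_0=m(b-1)+1$. By Lemma 8, it suffices to show that $\nu\ge\nu_0$ for all tracks, with strict inequality for one.

Fix a track, write $\mathcal I$ for its set $\mathcal I(R)$, and let $t$ be the number of paths between its first and last gates. The gates of $\mathcal I$ in layers $1,\dots,d$ form a tree, and so do those in layers $d+1,\dots,m$. Exactly $t$ wires join the two trees. So $\mathcal I$ contains $|\mathcal I|-2+t$ wires, and
$$
\nu=(b-1)|\mathcal I|+2-t,\qquad \nu-\nu_0=(b-1)(|\mathcal I|-m)-(t-1). \tag{7}
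$$

*Suppose that $m<2d$.* Each of the $t$ paths is determined by its gate in any one of the layers $m-d+1,\dots,d$. Hence
$$
|\mathcal I|-m\ge(2d-m)(t-1),
$$
and (7) gives $\nu\ge\nu_0$.

Some track has $t\ge2$, since $b^{m-1}>k$. For this track the inequality is strict unless $b=2$ and $m=2d-1$.

If $b=2$, $m=2d-1$ and $d\ge3$, then both successors of the first gate lie in $\mathcal I$. They are in layer $2\ne d$, which was not counted above, so the inequality is again strict.

The only remaining case is $(b,k,m)=(2,3,3)$. Its network is connected, has a fork and has three gates per layer. Corollary 2 excludes it.

*Suppose that $m=2d$.* Both trees are full $b$-ary trees with $d$ layers, so (7) gives $\nu=2b^d-t$. Since $k>b^{d-1}$, we have $t\le b^d$ for every track and $t<b^d$ for some track.

Unless $(b,d)=(2,2)$, we have $1+b+\dots+b^{d-1}\ge2d$. This says that $b^d\ge\nu_0$, which gives the required inequalities.

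If $(b,d)=(2,2)$, then $k\in\{3,4\}$. We have $t\le3$ for all tracks and $t=2$ for some. So $\nu=8-t\ge5=\nu_0$, with strict inequality for some track. ∎

## G. Limitations

Algorithm 1 finds the only candidate $X(\mathcal T)$ in polynomial time. We do not give an efficient test of the final equality $X(\mathcal N)=X(\mathcal T)$ for arbitrary networks. By Corollary 1, any such test must also decide whether a network without independent wires represents every orthogonal matrix. In the same way, Corollary 3 does not determine the least depth at which the perfect-shuffle class fills $\mathrm O(N)$.

The results concern real orthogonal blocks without parameter sharing. We do not study geodesics on the manifolds of Proposition 1, and we report no fine-tuning experiments.
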